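# Correlation Clustering with Large and Small Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

In correlation clustering every pair of items is labeled similar or dissimilar, and one looks for a partition that contradicts few labels. In the semi-random model of Mathieu and Schudy, the labels come from an arbitrary planted partition, each pair is corrupted independently with probability $p$, and an adversary labels the corrupted pairs. For $p\le 1/3$ they proved that the natural semidefinite program (SDP) returns the planted partition if *every* cluster has size at least $C\sqrt n$. They asked what it does when large and small clusters are mixed.

We answer this question in the semi-random model, for every constant $p\in(0,1/2)$. Call a vertex of a planted cluster of size $k\ge\sqrt n$ *misplaced* if its row of the SDP optimum is at $\ell_1$ distance at least $k/5$ from its planted row. In the worst case over the other clusters and the adversary, the number of misplaced vertices in the cluster is
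$$\min\{k,\ n^3/k^4\}$$
up to polylogarithmic factors, with high probability. So the SDP has two thresholds, and neither is $\sqrt n$. It gets most of a cluster right from size about $n^{3/5}$, and all of it from size $\Theta(n^{3/4})$.

The lower bounds need only an adversary who removes the noise from a set of pairs fixed in advance. The failure below $n^{3/5}$ persists after $n^{1/9}$ rounds of the Sherali–Adams hierarchy.

## 1 Introduction

Correlation clustering [2] groups data using only pairwise judgments, some of which may be wrong. The user specifies neither the number of clusters nor their sizes. This makes it attractive for data consisting of a few large groups and many small ones.

Mathieu and Schudy [10] analyzed the natural SDP relaxation on noisy inputs. They start from an arbitrary *base clustering* and corrupt each pair with probability $p$. In the *fully random* model every corrupted pair gets the wrong label. In the *semi-random* model an adversary may repair any of the corrupted pairs.

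For $p\le1/3$, they showed that the base clustering is the unique optimum of the SDP when all of its clusters have size at least $C\sqrt n$. The same size suffices for finding a single planted clique [7], where all other clusters are singletons. It is natural to expect a common generalization, in which the SDP finds every cluster of size about $\sqrt n$ whatever the other clusters are. The behavior of the SDP on such mixtures is left open in [10, Remark 3].

A second expectation is that repairs do no harm. This holds when the base clustering is itself the optimum, by an argument going back to Feige and Kilian [6]. Once small clusters are present, the optimum is fractional and that argument no longer applies.

We show that both expectations are false, and we determine the correct exponents.

**Our results.** Throughout, $p\in(0,1/2)$ is a constant and the model is semi-random.

Our main result (Theorem 2.1) is that the SDP misplaces $\min\{k,n^3/k^4\}$ vertices of a cluster of size $k\ge\sqrt n$ in the worst case, up to polylogarithmic factors. The upper bound holds for every base clustering. The lower bound holds for one cluster among singletons, and for every optimal solution.

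Our second result (Theorem 2.2) removes the logarithms at one end of this range. Rounding the SDP at $1/2$ recovers every cluster of size at least $Cn^{3/4}$ exactly. For $\sqrt n\ll k\ll n^{3/4}$, deleting wrong edges can move the SDP similarity between a vertex and its cluster from $1-o(1)$ to $o(1)$.

Our third result (Theorem 2.3) concerns the other end. For $\sqrt n\le k\le n^{3/5}/\log^4n$, almost every vertex of the cluster can be made to put far more weight outside the cluster than inside it. This remains true with $n^{1/9}$ rounds of Sherali–Adams constraints, the strengthening used for worst-case inputs in [4].

The intuition for the exponents is as follows. Noise lets the SDP spread a total weight of about $n^{3/2}$ over the pairs outside a cluster. If the adversary makes the graph outside the cluster bipartite, this weight can be rearranged in many ways at no cost. In particular it can be aligned with the noisy neighborhoods of $t$ vertices of the cluster at once. The $t$ patterns add like random signs, so each receives a $1/\sqrt t$ share of the weight. Each of these vertices then gains about $(n^{3/2}/\sqrt t)^{1/2}$ by leaving the cluster, and loses about $k$. The two are equal when $t=n^3/k^4$.

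**Comparison with previous results.**

1. For arbitrary base clusterings, the SDP optimum was known to be within total $\ell_1$ distance $O(n^{3/2})$ of the base clustering [10]; see [9, 5] for extensions and applications. This allows $O(n^{3/2}/k)$ misplaced vertices, and so says nothing about a given cluster of size below $n^{3/4}$. A guarantee for every vertex of a cluster was known from size $\Omega(np+\log n)$ [10, Lemma 3.10]. We improve these two exponents from $3/4$ and $1$ to $3/5$ and $3/4$, and prove that the new ones are optimal.

2. Other algorithms find clusters of size about $\sqrt n$ among small clusters in fully random models [2, 1, 13, 15]. Zurek and Chen [15] use an SDP with a trace penalty, and also allow an adversary who does not act inside the small clusters. Our lower bounds use an adversary of this restricted kind, so they separate the two SDPs by a polynomial factor.

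3. Moitra, Perry and Wein [12] showed that a helpful adversary can shift the threshold for partial recovery of two sparse communities by a constant factor. Here repairs do harm over a polynomial range of cluster sizes.

4. When the graph outside a planted set is arbitrary, basic SDP arguments reach size $n^{2/3}$ [11]. Buhai, Kothari and Steurer [3] exhibit a barrier for the basic SDP there and pass it with sum-of-squares methods. Our upper bound shares with [11] the step of cutting the planted set out of an optimal solution. It gets below $n^{2/3}$ by also using the small total weight outside the cluster.

Our lower bound starts from solutions of the form "identity plus a multiple of the adjacency matrix", familiar from the Lovász number of random graphs [8]. It builds the vectors of outside vertices from their neighborhoods in the cluster, in the spirit of [3]. The new ingredient is that a bipartite graph makes many such solutions *exactly* optimal.

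Our results have two limitations. They describe this relaxation and are not hardness results, since other algorithms solve our instances. Also, the lower bounds use the adversary, so the thresholds of the SDP in the fully random model remain open. The upper bounds do apply there.

## 2 Algorithms

The input is a graph $G=(V,E)$ on $n$ vertices whose edges are the similar pairs. Put $W_{uv}=1$ for edges, $W_{uv}=-1$ for non-edges, and $W_{uu}=0$. A symmetric matrix $X$ with entries in $[0,1]$ has $|E|-\mathrm{val}(X)$ fractional disagreements, where
$$\mathrm{val}(X)=\sum_{u<v}W_{uv}X_{uv}.$$
The first step of the following algorithm is the SDP of [10].

> **Algorithm 1** THRESHOLDCLUSTER
>
> Compute an optimal solution $X$ of
> $$\max\ \mathrm{val}(X)\quad\text{s.t.}\quad X_{uu}=1,\quad X_{uv}\ge0,\quad X_{uv}+X_{vw}-X_{uw}\le1,\quad X\succeq0 .$$
> Output the connected components of the graph $\{uv: X_{uv}>1/2\}$.

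We write $\mathcal B$ for the base clustering and for its $0/1$ matrix, which has ones on the diagonal. Each pair is corrupted independently with probability $p$. The adversary sees all the corrupted pairs and either flips or *repairs* each one. An adversary is *oblivious* if it fixes a set of pairs in advance, repairs the corrupted pairs in that set, and flips the others.

The *row error* of a vertex is
$$e(u)=\sum_v|X_{uv}-\mathcal B_{uv}|.$$
This is the expected number of mistakes in the first cluster produced by the randomized rounding of [10], if $u$ is the pivot. A vertex of a base cluster of size $k$ is *$\epsilon$-misplaced* if $e(u)\ge\epsilon k$.

We fix $p\in(0,1/2)$, put $\mu=1-2p$, and take $n$ large. The letters $C$ and $c$ denote positive constants that depend only on $p$ and may change from line to line. The constant $C_\epsilon$ may also depend on $\epsilon$. *With high probability* (w.h.p.) means with probability $1-n^{-\Omega(1)}$ over the corrupted pairs.

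**THEOREM 2.1. (MAIN THEOREM)** *Fix $\epsilon\in(0,1/5]$.*

1. *For every base clustering, the following holds w.h.p. for every adversary and every optimal $X$. Each base cluster, of size $k$ say, has at most $C_\epsilon\, n^3\log^2n/k^4$ vertices that are $\epsilon$-misplaced.*

2. *Let $\mathcal B$ consist of a cluster $B$ of size $k\ge\sqrt n$ and singletons. There is an oblivious adversary such that w.h.p., for every optimal $X$, at least*
$$\left\lfloor\frac{\min\{k,\ n^3/k^4\}}{\log^{12}n}\right\rfloor$$
*vertices $u\in B$ have $X_{uv}<3/4$ for all but $o(k)$ vertices $v\in B$. In particular, these vertices are $\epsilon$-misplaced.*

The next theorem locates the size from which no vertex is lost. It also shows that removing noise can cause a loss.

**THEOREM 2.2.** *Fix $\epsilon\in(0,1/2)$.*

1. *For every base clustering, the following holds w.h.p. for every adversary and every optimal $X$. If $B$ is a base cluster of size at least $C_\epsilon n^{3/4}$, then $|X_{uv}-\mathcal B_{uv}|\le\epsilon$ for all $u\in B$ and $v\in V$. Hence Algorithm 1 outputs $B$.*

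2. *Let $\mathcal B$ consist of a cluster $B$ and singletons, where $k=|B|$ satisfies $k/\sqrt n\to\infty$ and $k/n^{3/4}\to0$. Fix $u\in B$. There are two oblivious adversaries, the second of which repairs every pair that the first does, such that with probability $1-o(1)$:*
   - *under the first, every optimal $X$ has $X_{uv}\ge1-\epsilon$ for all $v\in B\setminus\{u\}$;*
   - *under the second, every optimal $X$ has $X_{uv}\le\epsilon$ for all $v\in B\setminus\{u\}$, and Algorithm 1 does not output $B$.*

The *Sherali–Adams constraints of level $r$* require a distribution over the partitions of each set of at most $r$ vertices. These distributions must agree on intersections, and must put $u$ and $v$ together with probability $X_{uv}$.

**THEOREM 2.3.** *Let $\mathcal B$ consist of a cluster $B$ and singletons, where $k=|B|$ satisfies $\sqrt n\le k\le n^{3/5}/\log^4n$. There is an oblivious adversary for which the following holds w.h.p. Let $X$ be optimal for the SDP, with or without the Sherali–Adams constraints of any level $r\le n^{1/9}$. Then all but at most $k/\log n$ vertices $u\in B$ satisfy*
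$$\sum_{w\notin B}X_{uw}\ \ge\ \frac{n^{3/4}}{k^{1/4}\log^4n}\ \ge\ k\log n .$$

**Remarks**

1. Theorem 2.1, Theorem 2.2(2) and Theorem 2.3 also hold, with the same proofs, if the triangle inequalities are dropped.

2. Theorem 2.2(1) fails with $\epsilon=0$ for all $2\le k\le pn/4$. Take one cluster $B$ among singletons and repair every pair except those from one vertex $u\in B$ to $V\setminus B$. W.h.p. $u$ has $d>k$ neighbors outside $B$. Modify $\mathcal B$ by giving $u$ similarity $1/d$ to each of them and $1-1/d$ to the rest of $B$. This solution is feasible and has value greater than $\binom k2$. A solution that agrees with $\mathcal B$ on all pairs meeting $B$ has value at most $\binom k2$.

## 3 Proof of Theorem 2.1

We regard a feasible $X$ as the Gram matrix of unit vectors $x_v$. Two operations preserve feasibility.

- *Cutting.* For $U\subseteq V$, set the entries between $U$ and $V\setminus U$ to zero, and replace the block on $U$ by any feasible matrix. When $U$ is a single vertex we say that it is *isolated*.
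- *Copying.* Replace the vector of one vertex by the vector of another.

### 3.1 Probabilistic Lemmas

Besides Hoeffding's inequality we use one standard fact [14, Section 4.4]. Suppose that an $n\times n$ matrix has independent mean-zero entries bounded by $b$, or is symmetric with such entries on and above the diagonal. Then its operator norm is $O(b\sqrt n)$ with probability at least $1-4e^{-n}$.

Let $W^0$ be the sign matrix obtained by flipping every corrupted pair, and let $N=W^0-\mathbf E[W^0]$. The entries of $N$ above the diagonal are independent, have mean zero, and are bounded by $2$. A repair moves $W_{uv}$ toward $2\mathcal B_{uv}-1$, and $X_{uv}-\mathcal B_{uv}$ has the opposite sign. So for every adversary, every feasible $X$ and every pair,
$$W_{uv}(X_{uv}-\mathcal B_{uv})\le-\mu|X_{uv}-\mathcal B_{uv}|+N_{uv}(X_{uv}-\mathcal B_{uv}).\tag{3.1}$$

Put $\ell(t)=\min\{t,\log n\}$.

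**LEMMA 3.1.** *W.h.p. the following hold.*

*(a) $\|N\|\le C\sqrt n$.*

*(b) $|\sum_{w\in A}N_{uw}|\le C\sqrt{|A|\log n}$ for every vertex $u$ and every base cluster $A$.*

*(c) Let $T$ be any set of $t\ge1$ vertices of a base cluster $B$. Call a pair $ww'$ outside $B$* bad *if $|\sum_{u\in T}N_{uw}N_{uw'}|>C\sqrt{t\,\ell(t)}$. Then there are no $t$ disjoint bad pairs.*

*Proof.* Part (a) is the fact above, and (b) follows from Hoeffding's inequality.

In (c) the sum is at most $4t$ in absolute value, so no pair is bad when $t\le\log n$. For larger $t$, Hoeffding's inequality shows that a fixed pair is bad with probability at most $n^{-10}$. Disjoint pairs involve disjoint entries of $N$. There are at most $n^{3t}$ choices of $T$ and $t$ pairs, so the failure probability is at most $\sum_{t\ge1} n^{-7t}$. ∎

From now on we assume these events. For a vertex $u$ of a base cluster $B$, define the *pull* on $u$ as
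$$g_u=\sum_{w\notin B}N_{uw}x_w .$$
The next lemma is the argument of [10, Section 3.6]. The one after it limits how many vertices can be pulled hard at once.

**LEMMA 3.2.** *If $X$ is feasible and $\mathrm{val}(X)\ge\mathrm{val}(\mathcal B)$, then $\sum_ue(u)\le Cn^{3/2}$.*

*Proof.* Summing (3.1) gives $\mu\sum_ue(u)\le\langle N,X-\mathcal B\rangle$. Both $X$ and $\mathcal B$ are positive semidefinite with trace $n$, so the right side is at most $2n\|N\|$. ∎

**LEMMA 3.3.** *Under the same hypothesis, every set $T$ of $t\ge 1$ vertices of a base cluster $B$ satisfies*
$$\sum_{u\in T}\|g_u\|^2\le C\,\ell(t)\sqrt t\;n^{3/2}.$$

*Proof.* Let $U$ be the vertex set of a maximal matching of bad pairs for $T$. Then $|U|\le2t$, and $R=V\setminus(B\cup U)$ contains no bad pair. For any unit vectors $z_w$,
$$\sum_{u\in T}\Big\|\sum_{w\in U}N_{uw}z_w\Big\|^2\le\|N\|^2|U|\le Cnt.\tag{3.2}$$

Put $H_{ww'}=\sum_{u\in T}N_{uw}N_{uw'}$. Then
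$$\sum_{u\in T}\Big\|\sum_{w\in R}N_{uw}x_w\Big\|^2=\sum_{w,w'\in R}H_{ww'}(X_{ww'}-\mathcal B_{ww'})+\sum_{w,w'\in R}H_{ww'}\mathcal B_{ww'}.$$
The first sum on the right has no diagonal terms and no bad pairs. By Lemma 3.2 it is at most $C\sqrt{t\,\ell(t)}\,n^{3/2}$.

The second sum equals $\sum_{u\in T}\|\sum_{w\in R}N_{uw}z_w\|^2$, where the $z_w$ are Gram vectors of $\mathcal B$. By Lemma 3.1(b),
$$\Big\|\sum_{w\notin B}N_{uw}z_w\Big\|^2=\sum_{A\ne B}\Big(\sum_{w\in A}N_{uw}\Big)^2\le Cn\log n .$$
Together with (3.2), this bounds the second sum by $Ctn\log n$.

Applying (3.2) once more, now to the $x_w$, gives
$$\sum_{u\in T}\|g_u\|^2\le C\big(\sqrt{t\,\ell(t)}\,n^{3/2}+tn\log n\big).$$
If $t\ge\log n$, the last term is at most $\ell(t)\sqrt t\,n^{3/2}$, because $t\le n$. Otherwise it is $O(n^{3/2})$. ∎

### 3.2 Proof of Theorem 2.1 (1)

Let $X$ be optimal and let $B$ be a base cluster of size $k$. Put
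$$m=\frac1k\sum_{u\in B}x_u,\qquad y_u=x_u-m,\qquad Y=\sum_{u\in B}\|y_u\|^2,\qquad Z=\sum_{u\in B,\,w\notin B}X_{uw}.$$
We have $\sum_{u,v\in B}(1-X_{uv})=kY$. So the average row error in $B$ is $\bar e=Y+Z/k$.

**LEMMA 3.4.** *If $k\ge C\sqrt n$, then $\bar e\le Cn^{3/2}k^{-3/2}\log n$.*

*Proof.* Cut out $B$ and replace its block by all ones. This does not increase the value, so (3.1) gives
$$\mu\Big(\frac{kY}2+Z\Big)\le\sum_{\{u,v\}\subseteq B}N_{uv}(X_{uv}-1)+\sum_{u\in B,\,w\notin B}N_{uw}X_{uw}.$$

Since $1-X_{uv}=\|y_u-y_v\|^2/2$, the first sum equals
$$-\frac12\sum_{u\in B}\|y_u\|^2\sum_{v\in B}N_{uv}+\sum_{\{u,v\}\subseteq B}N_{uv}\langle y_u,y_v\rangle\ \le\ C\big(\sqrt{k\log n}+\sqrt n\big)Y.$$

The numbers $\langle m,x_w\rangle$ for $w\notin B$ are nonnegative and add up to $Z/k$. Hence the second sum equals
$$\sum_{w\notin B}\langle m,x_w\rangle\sum_{u\in B}N_{uw}+\sum_{u\in B}\langle y_u,g_u\rangle\ \le\ C\sqrt{\frac{\log n}k}\,Z+\Big(Y\sum_{u\in B}\|g_u\|^2\Big)^{1/2}.$$

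For $k\ge C\sqrt n$, all terms but the last are absorbed by half of the left side. As $Y\le\bar e$, we obtain $k\bar e\le C(\bar e\sum_{u\in B}\|g_u\|^2)^{1/2}$. Lemma 3.3 with $T=B$ finishes the proof. ∎

*Proof. (Of Part 1 of Theorem 2.1)* If $k^5\le C_\epsilon n^3\log^2n$, the claimed bound is at least $k$ and there is nothing to prove. Otherwise Lemma 3.4 gives $\bar e\le(\mu\epsilon/16)^2k$, provided that $C_\epsilon$ is large enough.

Fix $v\in B$ with $e(v)\le\bar e$, and let $u\in B$. Copying $v$ to $u$ does not increase the value. Since $u$ and $v$ have the same row in $\mathcal B$,
$$\sum_{w\ne u}W_{uw}(X_{uw}-\mathcal B_{uw})\ \ge\ \sum_{w\ne u}W_{uw}(X_{vw}-\mathcal B_{vw})\ \ge\ -\bar e.$$
By (3.1),
$$\mu\,e(u)\le\bar e+\langle x_u,g_u\rangle+\sum_{w\in B}N_{uw}(X_{uw}-1).$$
The last sum equals
$$(\langle x_u,m\rangle-1)\sum_{w\in B}N_{uw}+\sum_{w\in B}N_{uw}\langle x_u,y_w\rangle\ \le\ C\sqrt{k\log n}+2\sqrt{k\bar e}.$$
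For large $n$ we conclude that
$$e(u)\ge\epsilon k\quad\Longrightarrow\quad\|g_u\|\ge\mu\epsilon k/2.\tag{3.3}$$

If $t\ge1$ vertices of $B$ are $\epsilon$-misplaced, Lemma 3.3 gives $t(\mu\epsilon k/2)^2\le C\sqrt t\,n^{3/2}\log n$. This is the claimed bound. ∎

### 3.3 The Lower Bound Instance

Let $\mathcal B$ consist of a cluster $B$ of size $k\le n^{3/4}$ and singletons. Fix $T\subseteq B$ of size $t\ge1$, and put $K=B\setminus T$. Fix disjoint sets $O_1,O_2$ of $\nu=\lfloor(n-k)/2\rfloor$ singletons each, and put $O=O_1\cup O_2$. Note that $t\le\nu$.

The adversary repairs every pair outside $T\times O$ and $O_1\times O_2$. Thus $B$ is a clique, the pairs in $T\times O$ and $O_1\times O_2$ are edges independently with probability $p$, and there are no other edges. A vertex without edges is isolated in every optimal solution, so we ignore the vertex left over when $n-k$ is odd.

Let $\sigma$ be the vector equal to $1$ on $O_1$ and $-1$ on $O_2$. Let $\mathrm{val}_O$ be the contribution of the pairs inside $O$. Expanding the square gives
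$$\mathrm{val}_O(X)=\nu-\frac12\Big\|\sum_{w\in O}\sigma_wx_w\Big\|^2-2\sum_{\substack{w\in O_1,\ w'\in O_2\\ ww'\notin E}}X_{ww'}\ \le\ \nu.\tag{3.4}$$

For $u\in T$ let $\gamma_u=\sum_{w\in O}W_{uw}X_{uw}$. On these pairs $W_{uw}=N_{uw}-\mu$, so $\gamma_u\le\langle x_u,g_u\rangle\le\|g_u\|$. For optimal $X$, Lemma 3.3 and the Cauchy–Schwarz inequality give
$$\sum_{u\in S}\gamma_u\le C\sqrt{\ell(t)}\,(n|S|)^{3/4}\qquad\text{for all }S\subseteq T.\tag{3.5}$$
We write $\Gamma=C\sqrt{\ell(t)}\,(nt)^{3/4}$ for this bound at $S=T$.

Equality in (3.4) asks only that one vector vanish and that some entries be zero. The next lemma uses the remaining freedom to offer a large gain to all of $T$ at once.

**LEMMA 3.5.** *W.h.p. there are unit vectors $x^0_w$ for $w\in O$ and $q_u$ for $u\in T$ with the following properties.*

*(a) The Gram matrix $X^0$ of the $x^0_w$ has off-diagonal entries in $[0,Cn^{-1/2}]$, and $\mathrm{val}_O(X^0)=\nu$.*

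*(b) Each $\langle q_u,x_w^0\rangle$ lies in $[0,Cn^{-1/4}]$ and is zero unless $uw\in E$. For every $u\in T$,*
$$\sum_{w\in O}\langle q_u,x^0_w\rangle=\beta,\qquad\text{where }\ \beta\ge c\,n^{3/4}\big(t\,\ell(t)\big)^{-1/4}.$$

*(c) For $u\ne u'$, the product $\langle q_u,q_{u'}\rangle$ equals a fixed number $\xi\in[0,1/(2\sqrt t)]$.*

*Proof.* Let $A$ be the adjacency matrix of $G$ and $J$ the all-ones matrix. We first write down the matrix we would like to use on $O$, and then make two corrections to reach equality in (3.4).

*The target matrix.* For $u\in T$ and $w\in O_i$ put
$$F_{uw}=\frac{p\nu}{\deg_i(u)}A_{uw}-p,$$
where $\deg_i(u)$ is the number of neighbors of $u$ in $O_i$. Each row of $F$ sums to zero on each half, so $F\sigma=0$.

W.h.p. $F_{uw}=A_{uw}-p+O(\sqrt{\log n/\nu})$ for all $u$ and $w$, and so $|F_{uw}|\le1$. We claim that w.h.p. all off-diagonal entries of $F^\top F$ are at most $\lambda/2$ in absolute value, where $\lambda=C\sqrt{t\,\ell(t)}$ and $C\ge2$. This is immediate if $t\le\log n$. Otherwise, Hoeffding's inequality bounds $|\sum_u(A_{uw}-p)(A_{uw'}-p)|$ by $O(\sqrt{t\log n})$. Passing to $F$ adds $O(t\sqrt{\log n/\nu})$, which is of at most the same order since $t\le\nu$.

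Let $\alpha=c_0/\sqrt\nu$ for a small constant $c_0$, and put
$$P=\alpha\,(J+F^\top F/\lambda).$$
The off-diagonal entries of $P$ lie in $[\alpha/2,3\alpha/2]$. Its diagonal entries are at most $\alpha(1+\sqrt t)\le1/2$. Let $\Omega=I-\mathrm{diag}(P)$, so that $I/2\preceq\Omega\preceq I$.

*Moving the weight onto edges.* Define $\Delta_{ww'}=P_{ww'}(A_{ww'}/p-1)$ when $w$ and $w'$ lie in opposite halves, and $\Delta_{ww'}=0$ otherwise. Given $F$, the entries indexed by $O_1\times O_2$ are independent, have mean zero, and are $O(\alpha)$. So for small $c_0$, w.h.p. $\|\Delta\|\le1/8$ and every row sum of $\Delta$ is $O(\sqrt{\log n})$.

*Balancing.* Put $\rho_w=\Omega_{ww}-\sum_{w'}\Delta_{ww'}$. For $w\in O_i$ let
$$d_w=\frac1{\nu-2}\Big(\rho_w-\frac1{2\nu-2}\sum_{w'\in O_i}\rho_{w'}\Big)=O\Big(\frac{\sqrt{\log n}}\nu\Big).$$
Let $D_{ww'}=d_w+d_{w'}$ for distinct $w,w'$ in the same half, and $D_{ww'}=0$ otherwise. Row $w$ of $D$ sums to $\rho_w$, which means that $D\sigma=(\Omega+\Delta)\sigma$. Therefore the matrix
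$$M=\Omega+\Delta-D+\tfrac\alpha2J$$
satisfies $M\sigma=0$.

Let $z\perp\sigma$ and $s=\sum_wz_w$. Then $z$ sums to $s/2$ on each half, so
$$z^\top Dz=s\langle d,z\rangle-2\sum_wd_wz_w^2\ \le\ \big(\tfrac18+o(1)\big)\|z\|^2+2\|d\|^2s^2.$$
Since $\|d\|^2=O(\log n/\nu)=o(\alpha)$ and $\Omega+\Delta\succeq\frac38I$, we get $z^\top Mz\ge0$. Hence $M\succeq0$.

*The vectors.* Let $z_w$ be Gram vectors of $M$. Let $f_0$ and $f_u$, for $u\in T$, be orthonormal vectors orthogonal to all the $z_w$. Define
$$x^0_w=z_w+\sqrt{\frac\alpha2}\,f_0+\sqrt{\frac\alpha\lambda}\sum_{u\in T}F_{uw}f_u,\qquad q_u=\frac1\zeta\Big(f_u+p\sqrt{\frac2\lambda}\,f_0\Big),$$
where $\zeta=\sqrt{1+2p^2/\lambda}\in[1,2]$.

Then $X^0=P+\Omega+\Delta-D$, which has unit diagonal and satisfies $X^0\sigma=0$. Between the halves its entries are $P_{ww'}A_{ww'}/p$. Within a half its off-diagonal entries are $P_{ww'}-D_{ww'}\in[0,2\alpha]$. With (3.4), this proves (a).

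Next, $\langle q_u,x^0_w\rangle=\sqrt{\alpha/\lambda}\,(F_{uw}+p)/\zeta$. This is nonnegative, is $O(\sqrt\alpha)$, and vanishes on non-edges. Its sum over $w$ is $\beta=2p\nu\sqrt{\alpha/\lambda}/\zeta$, which proves (b).

Finally, $\xi=2p^2/(\lambda\zeta^2)$, which proves (c). ∎

### 3.4 Improving a Solution

Lemma 3.5 supplies one good solution, but we need a statement about all optimal ones. The idea is that the component of $x_u$ along the rest of $B$ earns at most $k$. If that component is long, part of it can be spent more profitably on $q_u$.

**LEMMA 3.6.** *Assume that $t\le k/2$ and that the conclusion of Lemma 3.5 holds. Let $X$ be optimal, and put $\tau=32(t^2+\Gamma)/k^2$.*

*(a) All vertices of $K$ have the same vector $m$. The numbers $h_w=\langle m,x_w\rangle$, for $w\in O$, satisfy $\sum_wh_w\le2\Gamma/k$ and $h_w^2\le\tau$.*

*(b) For $u\in T$ put $a_u=\langle m,x_u\rangle$. Let $S\subseteq T$ be either a single vertex or a set on which $a_u\ge3/4$. If $C(\tau+n^{-1/4})\le\eta\le1/2$ for a sufficiently large constant $C$, then*
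$$\frac{\sqrt\eta}5\,\beta\sum_{u\in S}a_u\ \le\ \eta\,\Gamma+\sum_{u\in T\setminus S}\gamma_u+tk+\frac{\Gamma^2}{k^2}+\tau n .\tag{3.6}$$

*Proof.* (a) The vertices of $K$ form a clique and have the same neighbors outside $K$. Copy a uniformly random vertex of $K$ to all of $K$. The pairs leaving $K$ keep their total value in expectation, and all entries inside $K$ become $1$. By optimality they were $1$ already.

The solution that is all ones on $B$ and equals $X^0$ on $O$ is feasible and has value $\binom k2+\nu$. Put $b=\sum_w\sigma_wx_w$. Comparing $X$ with that solution, (3.4) and (3.5) give
$$\tfrac12\|b\|^2+|K|\sum_wh_w\le\Gamma .$$
This bounds $\sum_wh_w$.

Isolating a vertex $w\in O$ does not increase the value, and $W_{ww'}\le-\sigma_w\sigma_{w'}$ for distinct $w,w'\in O$. Hence
$$0\le\sum_vW_{wv}X_{wv}\le\big(1-\sigma_w\langle x_w,b\rangle\big)+t-|K|h_w .$$
So $h_w\le2(2t+\sqrt{2\Gamma})/k$, which gives $h_w^2\le\tau$.

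(b) We build a competing solution $X'$. For $u\in S$, obtain $\hat x_u$ from $x_u$ by multiplying its component along $m$ by $\sqrt{4/5}$. For $w\in O$, obtain $\hat x_w$ by multiplying that component by $\sqrt{5/4}$. The products between $S$ and $O$ are unchanged. Put
$$x'_u=\sqrt{1-\eta}\;\hat x_u\oplus\frac{a_u}{\sqrt{10}}\,q_u,\qquad x'_w=\sqrt{1-\eta}\;\hat x_w\oplus\sqrt{\eta-\tau}\;x^0_w .$$
The squared lengths are $(1-\eta)(1-a_u^2/5)+a_u^2/10$ and $(1-\eta)(1+h_w^2/4)+\eta-\tau$, both at most $1$. Complete each vector to a unit vector using a private coordinate. Give all of $K$ one new orthogonal vector, and isolate the vertices of $T\setminus S$.

For distinct $u,u'\in S$,
$$X'_{uu'}=(1-\eta)X_{uu'}-\delta\,a_ua_{u'},\qquad\text{where }\ \delta=\frac{1-\eta}5-\frac\xi{10}\in\Big[0,\frac{1-\eta}5\Big].$$
For every other pair $ij$ in $S\cup O$,
$$X'_{ij}=(1-\eta)X_{ij}+\theta_{ij},\qquad\text{where }\ 0\le\theta_{ij}\le\theta:=\tau+O(n^{-1/4})\le\eta/2.$$

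*Feasibility.* By cutting, it suffices to check the block on $S\cup O$. Nonnegativity is in question only for distinct $u,u'\in S$. For these $a_u,a_{u'}\ge3/4$, so
$$X_{uu'}\ge a_ua_{u'}-\tfrac7{16}\ge\tfrac15a_ua_{u'},$$
and $X'_{uu'}\ge0$.

For distinct $i,j,l$ we show that $X'_{ij}+X'_{jl}-X'_{il}\le1$ in three cases.

- If $i$ and $l$ are not both in $S$, the left side is at most $1-\eta+2\theta\le1$.
- If $i,j,l\in S$, it is at most $1-\eta-\delta(a_ia_j+a_ja_l-a_ia_l)$. The expression in parentheses is at least $2\cdot\frac9{16}-1>0$.
- If $i,l\in S$ and $j\in O$, the triangle inequality for $X$ with a vertex of $K$ gives $X_{ij}\le1-a_i+h_j$. So $X'_{ij}\le\frac14+\sqrt\tau+\theta\le\frac12$, and likewise $X'_{jl}\le\frac12$.

*Value.* We compare $X'$ with $X$ on each kind of pair.

- Pairs inside $K$ are unchanged, and pairs between $K$ and $O$ can only improve.
- The other pairs inside $B$ lose at most $tk$ in total.
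- Inside $O$ we have
$$\mathrm{val}_O(X')\ge(1-\eta)\mathrm{val}_O(X)+(\eta-\tau)\nu-\tfrac18\Big(\sum_wh_w\Big)^2.$$
Since $\mathrm{val}_O(X)\le\nu$, the loss is at most $\tau n+\Gamma^2/k^2$.
- Pairs between $T\setminus S$ and $O$ lose $\sum_{u\in T\setminus S}\gamma_u$.
- Pairs between $S$ and $O$ lose $\eta\sum_{u\in S}\gamma_u\le\eta\Gamma$ and gain $\sqrt{(\eta-\tau)/10}\;\beta\sum_{u\in S}a_u$.

Since $\eta-\tau\ge\eta/2$ and $\mathrm{val}(X')\le\mathrm{val}(X)$, inequality (3.6) follows. ∎

### 3.5 Proof of Theorem 2.1 (2)

Write $L=\log n$. Assume first that $k\ge n^{3/5}$, and put
$$t=\left\lfloor\frac{n^3}{k^4L^8}\right\rfloor.$$
If $t=0$, the claim is empty. Otherwise $k\le n^{3/4}$, and we use the instance of Section 3.3.

Put $Q=(nt)^{3/4}$. From the choice of $t$ and from $k^5\ge n^3$,
$$t\le k/L^8,\qquad tk\le Q/L^2,\qquad Q\le k^2/L^6.$$
Moreover $\Gamma\le C\sqrt L\,Q$ and $t\beta\ge cQ/L^{1/4}$. It follows that $\tau\le C\sqrt L\,Q/k^2\le CL^{-11/2}$, so $\eta=L^{-2}$ is allowed in Lemma 3.6.

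Let $X$ be optimal and let $S=\{u\in T:a_u\ge3/4\}$. Suppose that $|T\setminus S|\le t/L^3$. Then the left side of (3.6) is at least $cQL^{-5/4}$. Up to constant factors, the five terms on the right are at most
$$QL^{-3/2},\qquad QL^{-7/4},\qquad QL^{-2},\qquad QL^{-5},\qquad Q\sqrt L\,n^{-1/5}.$$
The second bound uses (3.5), and the last uses $k^2\ge n^{6/5}$. This is a contradiction for large $n$.

Hence more than $t/L^3\ge n^3/(2k^4L^{11})$ vertices of $T$ have $X_{uv}<3/4$ for all $v\in K$. Since $|K|=k-o(k)$, each of them has row error at least $|K|/4\ge k/5$.

Now let $\sqrt n\le k<n^{3/5}$, and put $n'=\lfloor k^{5/3}\rfloor$. The adversary repairs all pairs that meet a fixed set of $n-n'$ singletons. Every optimal solution isolates these vertices and is optimal on the remaining $n'$. The first case applies with $n'$ in place of $n$, and gives at least $k/(4\log^{11}n)$ vertices. Since $n'=\Omega(n^{5/6})$, the failure probability is still $n^{-\Omega(1)}$. ∎

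## 4 Proof of Theorem 2.2

### 4.1 Proof of Theorem 2.2 (1)

Put $\epsilon_1=\mu\epsilon/4$ and $k=|B|$. Lemma 3.3 with $t=1$ gives $\|g_w\|\le Cn^{3/4}$ for every vertex $w$. So if $C_\epsilon$ is large, then $\|g_w\|\le\epsilon_1k$ for all $w$. By (3.3), no base cluster of size at least $\epsilon_1k$ has an $\epsilon_1$-misplaced vertex. By Lemma 3.4, the average row error $\bar e$ of $B$ is $o(k)$.

Let $u,v\in B$. Averaging the inequality $1-X_{uv}\le(1-X_{uz})+(1-X_{zv})$ over $z\in B$ gives $1-X_{uv}\le2\epsilon_1\le\epsilon$.

Now let $w$ belong to a base cluster $A\ne B$, and put $h=\frac1k\sum_{v\in B}X_{vw}$. We claim that $h\le\epsilon/2$.

*Case 1: $|A|<\epsilon_1k$.* Isolating $w$ does not increase the value. With (3.1), this gives
$$0\le\sum_vW_{wv}X_{wv}\le|A|-\mu kh+\|g_w\|.$$
So $h\le2\epsilon_1/\mu=\epsilon/2$.

*Case 2: $|A|\ge\epsilon_1k$.* Average the inequality $X_{vw}\le X_{vz}+(1-X_{zw})$ over $v\in B$ and $z\in A$. This gives $h\le\bar e/|A|+\epsilon_1\le\epsilon/2$.

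Finally, averaging $X_{uw}\le X_{vw}+(1-X_{uv})$ over $v\in B$ gives $X_{uw}\le h+\epsilon_1\le\epsilon$. ∎

### 4.2 Proof of Theorem 2.2 (2)

We use the notation of Section 3.3 with $T=\{u\}$. The first adversary repairs only the pairs that meet $K$ or the leftover vertex. The second is the adversary of Section 3.3, who also repairs the pairs inside $O_1$ and inside $O_2$.

In both cases the copying argument of Lemma 3.6(a) shows that an optimal $X$ gives all of $K$ the same vector. Let $a_u$ be the common value of $X_{uv}$ for $v\in K$.

*The first adversary.* Let $U=O\cup\{u\}$, which induces the random graph $G(|U|,p)$. Let $\phi(\cdot)$ denote the SDP optimum of an induced subgraph. There are no edges between $K$ and $O$, so an optimal $X$ satisfies
$$\binom k2+\phi(O)\ \le\ \mathrm{val}(X)\ \le\ \binom{k-1}2+(k-1)a_u+\phi(U).$$
Therefore $(k-1)(1-a_u)\le\phi(U)-\phi(U\setminus\{u\})$.

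Let $\tilde X$ be optimal for $U$. Restricting it to each set $U\setminus\{w\}$ shows that
$$\sum_{w\in U}\big(\phi(U)-\phi(U\setminus\{w\})\big)\ \le\ \sum_{w,w'\in U}W_{ww'}\tilde X_{ww'}\ \le\ |U|\,\|N\|.$$
The last step uses $W_{ww'}\le N_{ww'}$ on $U$. The terms on the left are nonnegative and identically distributed, so each has expectation at most $\mathbf E\|N\|=O(\sqrt n)$. By Markov's inequality, every optimal $X$ has $a_u\ge1-\epsilon$ with probability $1-O(\sqrt n/(\epsilon k))=1-o(1)$.

*The second adversary.* Here $t=\ell(t)=1$. So $\beta\ge cn^{3/4}$, $\Gamma\le Cn^{3/4}$, and $\tau=O(n^{3/4}/k^2)=o(n^{-1/4})$.

Apply (3.6) with $S=\{u\}$ and a constant $\eta\in(0,1/2]$. The terms $k$, $\Gamma^2/k^2$ and $\tau n$ are all $o(n^{3/4})$. Hence $a_u\le C\sqrt\eta+o(1)$, which is at most $\epsilon$ if $\eta$ is small enough.

Also $h_w\le\sqrt\tau=o(1)$ for every $w\in O$. So Algorithm 1 outputs $K$ instead of $B$. ∎

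## 5 Proof of Theorem 2.3

Use the instance of Section 3.3 with $T=B$. Let $X$ be optimal for the relaxation in question. The base clustering satisfies the Sherali–Adams constraints, so $\mathrm{val}(X)\ge\mathrm{val}(\mathcal B)$. Thus Lemma 3.3 and inequality (3.5) still apply.

Write $L=\log n$ and $Q=(nk)^{3/4}$. The bound on $k$ gives $k^2\le Q/L^5$, which is the second inequality of the theorem.

Suppose that the first inequality fails for more than $k/L$ vertices, and let $S$ consist of $\lceil k/L\rceil$ of them. Since $\gamma_u\le\sum_{w\notin B}X_{uw}$, we have $\sum_{u\in S}\gamma_u\le2Q/L^5$.

Put $\eta=L^{-4}$ and define
$$x'_v=\begin{cases}0\oplus q_v&\text{if }v\in S,\\[2pt] \sqrt{1-\eta}\;x_v\oplus0&\text{if }v\in B\setminus S,\\[2pt] \sqrt{1-\eta}\;x_v\oplus\sqrt\eta\;x^0_v&\text{if }v\in O.\end{cases}$$
Complete the vectors of $B\setminus S$ to unit vectors using private coordinates, and let $X'$ be the Gram matrix.

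*Feasibility.* The matrix $X'$ is positive semidefinite by construction. Let $X^S$ be obtained from $X$ by isolating every vertex of $S$. It satisfies all the constraints, since the same vertices can be made singletons in each local distribution. We can write
$$X'=(1-\eta)X^S+\eta\,\Theta,$$
where $\Theta$ has unit diagonal. By Lemma 3.5 and $k\ge\sqrt n$, the off-diagonal entries of $\Theta$ lie in $[0,CL^4n^{-1/4}]$. So $\Theta$ satisfies the triangle inequalities.

On any set of at most $n^{1/9}$ vertices, the off-diagonal entries of $\Theta$ add up to less than $1$. Define a random partition of such a set by making $\{i,j\}$ the only non-singleton part with probability $\Theta_{ij}$, and using all singletons otherwise. These distributions agree on intersections, so $\Theta$ satisfies the Sherali–Adams constraints. By convexity, $X'$ satisfies all the linear constraints and is feasible.

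*Value.* Inside $O$ we have $\mathrm{val}_O(X')=(1-\eta)\mathrm{val}_O(X)+\eta\nu\ge\mathrm{val}_O(X)$. The pairs inside $B$ lose at most $k^2$. Using $k\beta\ge cQ/L^{1/4}$ and $\Gamma\le C\sqrt L\,Q$, we obtain
$$\begin{aligned}\mathrm{val}(X')-\mathrm{val}(X)&\ge\sqrt\eta\,\beta|S|-\eta\,\Gamma-\sum_{u\in S}\gamma_u-k^2\\&\ge cQL^{-13/4}-CQL^{-7/2}-3QL^{-5}.\end{aligned}$$
This is positive for large $n$, contradicting the optimality of $X$. ∎

## References

[1] N. Ailon, Y. Chen, and H. Xu. Breaking the small cluster barrier of graph clustering. In *ICML*, 2013.

[2] N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 56:89–113, 2004.

[3] R.-D. Buhai, P. K. Kothari, and D. Steurer. Algorithms approaching the threshold for semi-random planted clique. In *STOC*, 2023.

[4] V. Cohen-Addad, E. Lee, and A. Newman. Correlation clustering with Sherali–Adams. In *FOCS*, 2022.

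[5] A. Del Pia, M. Ma, and C. Tzamos. Clustering with queries under semi-random noise. In *COLT*, 2022.

[6] U. Feige and J. Kilian. Heuristics for semirandom graph problems. *J. Comput. Syst. Sci.*, 63(4):639–671, 2001.

[7] U. Feige and R. Krauthgamer. Finding and certifying a large hidden clique in a semirandom graph. *Random Struct. Algorithms*, 16(2):195–208, 2000.

[8] F. Juhász. The asymptotic behaviour of Lovász' $\vartheta$ function for random graphs. *Combinatorica*, 2(2):153–155, 1982.

[9] K. Makarychev, Y. Makarychev, and A. Vijayaraghavan. Correlation clustering with noisy partial information. In *COLT*, 2015.

[10] C. Mathieu and W. Schudy. Correlation clustering with noisy input. In *SODA*, 2010.

[11] T. McKenzie, H. Mehta, and L. Trevisan. A new algorithm for the robust semi-random independent set problem. In *SODA*, 2020.

[12] A. Moitra, W. Perry, and A. S. Wein. How robust are reconstruction thresholds for community detection? In *STOC*, 2016.

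[13] C. S. Mukherjee, P. Peng, and J. Zhang. Recovering unbalanced communities in the stochastic block model with application to clustering with a faulty oracle. In *NeurIPS*, 2023.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] M. Zurek and Y. Chen. Gap-free clustering: sensitivity and robustness of SDP. In *COLT*, 2024.
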